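\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\rs}{{\upharpoonright}}
\newcommand{\rimp}{\Rightarrow}
\newcommand{\dimp}{\Leftrightarrow}
\newcommand{\pa}{\mathit{pa}}
\newcommand{\fa}{\mathit{fa}}
\newcommand{\An}{\mathit{An}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\Logfin}{\mathrm{Log}_{\mathrm{fin}}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\Sf}{\mathrm{S5}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\ZN}{\mathbb{Z}_N}

\begin{document}

\title{When is Conditional Independence Reasoning\\ Complete for Epistemic Logic?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Epistemic model checking can be optimized by reading conditional independencies
off the dependency graph of a program. Each independency gives a law of
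knowledge that holds in all relational models on the graph. This paper
determines the directed acyclic graphs on which these laws generate all the
others. The language has a knowledge operator for every set of variables, and
propositions denote arbitrary sets of worlds. When variables may have
infinitely many values, the proof system given by d-separation is complete
exactly if no moralized ancestral subgraph has three pairwise nonadjacent
vertices. On all other graphs the logic is not finitely axiomatizable. For
finite models, the system is complete exactly if no vertex of a moralized
ancestral subgraph has two non-neighbours. The first condition holds for the
graphs of two communicating processes with perfect recall, and for these graphs
we also characterize when validity over unrestricted models is decidable.
\end{abstract}

\section{Introduction}

Van der Meyden \cite{vdM} has shown that the techniques of Bayesian nets can
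speed up epistemic model checking by orders of magnitude. His method unfolds a
multi-agent program into a \emph{structured model}: a directed acyclic graph
(dag) of variables, each related to its parents by a local relation. It then
uses d-separation to replace the set of variables that an agent observes by a
smaller set. The replacement is justified from the graph alone, so it is an
instance of a law of knowledge that holds in every structured model on that
graph.

We ask whether d-separation accounts for all such laws. If it does, then every
graph-based rewriting of specifications can be justified by conditional
independence and ordinary epistemic reasoning. If it does not, then the graph
constrains knowledge in ways that this reasoning cannot reach.

The classical completeness theorem for d-separation \cite{GVP} concerns
independence statements only, and does not settle the matter. The difficulty
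is that a world in a structured model is a tuple of values. Two worlds that
agree on $X$ and on $Y$ therefore agree on $X\cup Y$, and no modal axiom says
this. Without independencies, this is known to make no difference to the logic
\cite{FHV}. With three independent variables, it is known to rule out a finite
axiomatization \cite{Johnson}.

We locate the boundary for all dags. We use an operator $K_X$ for each set $X$
of observable variables, and let propositions denote arbitrary sets of worlds.
The proof system $\CI(G)$ of a dag $G$ adds one axiom for each d-separation to
the basic laws of knowledge. Call two variables \emph{apart} in an ancestral
set if they are nonadjacent in its moralized graph. The results are as follows.
\begin{enumerate}
\item Over models with unrestricted sets of values, $\CI(G)$ is complete if and
only if no ancestral set contains three variables that are pairwise apart.
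Otherwise the logic of $G$ has no finite axiomatization
(Theorem~\ref{thm:main}).
\item The graphs of two processes with perfect recall always meet this
condition. Their logic, again over unrestricted models, is decidable if and
only if there is no ancestral set in which both processes have two private
variables (Theorem~\ref{thm:two}). Thus any number of messages sent one at a
time gives a decidable logic, while a single simultaneous exchange gives an
undecidable one.
\item Over finite models, $\CI(G)$ is complete if and only if no ancestral set
contains a variable that is apart from two others (Theorem~\ref{thm:fin}).
\end{enumerate}
The negative halves of these results are obtained from known theorems and
methods for products of modal logics. The main work is in the positive halves.
A structured model is in general not a product, since an independence may hold
in one ancestral set and be destroyed by a common child in a larger one.

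Section~\ref{sec:bg} defines the logic and the proof system, and
Section~\ref{sec:ex} gives examples. Sections~\ref{sec:comp}, \ref{sec:dec}
and~\ref{sec:fin} prove the three results in turn. Section~\ref{sec:concl}
discusses earlier work and remaining questions.

\section{Background: Epistemic Logic on Directed Graphs}
\label{sec:bg}

\subsection{Structured Models}

Fix a finite dag $G=(V,E)$ and a topological order of its vertices, which we
call \emph{variables}. The words ``first'' and ``last'' refer to this order. We
write $X+v$ for $X\cup\{v\}$ and $X-v$ for $X\setminus\{v\}$. The set of
parents of $v$ is $\pa(v)$, and its \emph{family} is $\fa(v)=\pa(v)+v$. A set
$A$ is \emph{ancestral} if it contains the parents of its members, and the
\emph{families in $A$} are then the sets $\fa(v)$ with $v\in A$. The least
ancestral set containing $X$ is $\An(X)$.

Following \cite{vdM}, a \emph{structured model} on $G$ gives each variable $v$
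a nonempty set $\Omega_v$ of values and a set $R_v$ of assignments to $\fa(v)$.
The relation $R_v$ must be \emph{total}: every assignment to $\pa(v)$ extends
to a member of $R_v$. The model is \emph{finite} if all $\Omega_v$ are finite.
Its set $W$ of \emph{worlds} consists of the assignments $u$ to $V$ such that
$u\rs\fa(v)\in R_v$ for all $v$. Totality gives the leaf elimination property:
\begin{itemize}
\item[(L)] An assignment to an ancestral set $A$ extends to a world iff it
satisfies $R_v$ for all $v\in A$.
\end{itemize}
For ancestral $A$ and an assignment $z$ to a subset of $A$, the \emph{fibre}
$W[A,z]$ is the set $\{u\rs A \mid u\in W,\ u \text{ extends } z\}$.

\begin{definition}
Distinct variables $a,b$ of an ancestral set $A$ are \emph{apart in $A$} if no
family in $A$ contains both. An \emph{independent triple} consists of three
variables that are pairwise apart in a single ancestral set. A \emph{fork}
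consists of a variable and two others that are apart from it in a single
ancestral set.
\end{definition}

Variables apart in $A$ are also apart in every smaller ancestral set that
contains them. We use this frequently. In particular, whether $a,b,c$ form an
independent triple or a fork can be tested in $\An(\{a,b,c\})$, so both
patterns can be detected in polynomial time.

A \emph{split} is a pair $(X_1,X_2)$ such that $X_1\cup X_2$ is ancestral and
each family in it is contained in $X_1$ or in $X_2$. By the moralization
criterion \cite{LDLL}, for disjoint sets $X,Y,Z$, the set $Z$ d-separates $X$
from $Y$ iff there is a split with $X\subseteq X_1$, $Y\subseteq X_2$ and
$X_1\cap X_2=Z$. (To obtain the split, delete $Z$ from the moralized graph of
$\An(X\cup Y\cup Z)$ and divide the components between the two sides.) A split
is \emph{proper} if neither side contains the other. Every member of
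$X_1\setminus X_2$ is apart in $X_1\cup X_2$ from every member of
$X_2\setminus X_1$.

\subsection{The Logic of a Graph}

Formulas are given by
$$\phi ::= p \mid \neg\phi \mid \phi\land\phi \mid K_X\phi ,$$
where $X\subseteq V$ and $p$ ranges over a countably infinite set of
propositions. Propositions are interpreted as arbitrary sets of worlds, and
$K_X\phi$ holds at $u$ if $\phi$ holds at all worlds that agree with $u$ on
$X$. An agent with observable variables $O_i$ has the operator $K_{O_i}$, and
$K_{\{v\}}p$ represents an arbitrary property of the value of $v$.

Let $\Log(G)$ be the set of formulas true at all worlds of all structured
models on $G$, under all interpretations. Define $\Logfin(G)$ in the same way
from the finite models. A set of formulas \emph{axiomatizes} the least normal
modal logic containing it, so the rules are modus ponens, necessitation and
uniform substitution.

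\begin{definition}
The logic $\CI(G)$ is axiomatized by the $\Sf$ axioms for each $K_X$ and
$$\begin{array}{lll}
\mathrm{(Mon)} & K_Xp\rimp K_Yp & \text{for } X\subseteq Y,\\
\mathrm{(Id)}  & p\rimp K_Vp, \\
\mathrm{(Sep)} & K_{X\cup Z}K_{Y\cup Z}\,p\rimp K_Zp &
 \text{when $Z$ d-separates $X$ from $Y$.}
\end{array}$$
\end{definition}

This system derives the elimination step of \cite{vdM}. Suppose that
$\psi\rimp K_S\psi$ is derivable, that $S\cap O\subseteq U\subseteq O$, and
that $U$ d-separates $O\setminus U$ from $S\setminus U$. From $K_O\psi$ we
obtain $K_OK_{S\cup U}\psi$, and then $K_U\psi$ by (Sep). The converse is (Mon).

The abstract semantics of $\CI(G)$ is as follows. A \emph{$G$-frame} is a
nonempty set $F$ with equivalence relations $\sim_X$, for $X\subseteq V$, such
that $\sim_V$ is the identity, ${\sim_Y}\subseteq{\sim_X}$ when $X\subseteq Y$,
and every split $(X_1,X_2)$ satisfies the \emph{split condition}:
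$$t\sim_{X_1\cap X_2}t' \quad\text{implies}\quad
  t\sim_{X_1}t''\sim_{X_2}t' \text{ for some } t''\in F .$$
This condition is symmetric in the two sides, and is automatic for improper
splits. We write $[t]_X$ for the $\sim_X$-class of $t$, and omit the braces
when $X$ is a singleton.

\begin{proposition}\label{prop:basic}
The worlds of a structured model form a $G$-frame, and
$\CI(G)\subseteq\Log(G)$. Every formula consistent with $\CI(G)$ is satisfiable
in a countable $G$-frame.
\end{proposition}

\begin{proof}
Suppose two worlds agree on the intersection of a split. Combine the values of
one on $X_1$ with those of the other on $X_2$. By (L), the result extends to a
world. This gives the split condition and the soundness of (Sep). The other
axioms are clearly sound. All the axioms are Sahlqvist formulas, and their
first-order correspondents imply the conditions on a $G$-frame. The last claim
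follows by canonicity \cite{BRV} and the L\"owenheim--Skolem theorem.
\end{proof}

A map $f$ between $G$-frames is a \emph{homomorphism} if $u\sim_Xu'$ implies
$f(u)\sim_Xf(u')$. It is a \emph{bounded morphism} if it also satisfies
\begin{itemize}
\item[(back)] if $f(u)\sim_Xt$, then $t=f(u')$ for some $u'\sim_Xu$.
\end{itemize}
In that case, any formula satisfiable at $f(u)$ is satisfiable at $u$.

\section{Examples}
\label{sec:ex}

In the Dining Cryptographers graph of \cite{vdM}, the three coin tosses have no
parents, so they form an independent triple. A chain $v_1\to\dots\to v_n$ has a
fork iff $n\geq4$, and an independent triple iff $n\geq5$. A graph built from
layers of two variables, with each variable having exactly the variables of all
earlier layers as parents, has no fork.

A large class of examples comes from programs with two processes. Say that $G$
is a \emph{two-process graph} if $V$ is the disjoint union of two sequences
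$a_1,\dots,a_m$ and $b_1,\dots,b_n$ with
$$\fa(a_i)\subseteq\pa(a_{i+1}) \quad\text{and}\quad
  \fa(b_j)\subseteq\pa(b_{j+1})$$
for all $i<m$ and $j<n$. Thus each process recalls everything that it has read
or written. The edges between the processes are otherwise arbitrary.

The \emph{view} of a process in an ancestral set $A$ is the family of its last
variable in $A$, or the empty set if it has none. The two views cover $A$, and
every family in $A$ lies inside one of them. A variable is \emph{private} to a
process if it belongs only to that process's view, in which case it is one of
that process's own variables. Two variables are apart in $A$ just when they are
private to different processes. Hence a two-process graph has no independent
triple.

For instance, let the processes have inputs $a_1,b_1$ with no parents, and let
them send messages one at a time. The parents of a message are its sender's
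input and all earlier messages. In any ancestral set, the sender of the last
message sees all the messages, so the other process has at most one private
variable. By contrast, a simultaneous exchange has the graph $a_1\to a_2$,
$b_1\to b_2$, in which both processes have two private variables.

\section{Completeness}
\label{sec:comp}

We represent a $G$-frame by a structured model, adding witnesses for (back) one
at a time. The independencies of $G$ force many further worlds to be added with
each witness, and all of these must be mapped into the frame. We will order
them so that each is constrained by just two of its predecessors, which the
split condition can reconcile.

Until Section~\ref{sec:char}, we assume that $G$ has no independent triple.

\subsection{Adding a World}

Let $M$ be a finite structured model with worlds $W$, let $w\in W$, and let
$X\subsetneq V$. Call the values of $M$ \emph{old}. Let $w^*$ agree with $w$ on
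$X$ and have a newly created value, called \emph{fresh}, at each variable
outside $X$.

We define an extension $M'$ of $M$, treating the variables in order. An
assignment $\alpha$ to $\pa(v)$, over the sets $\Omega'$ already defined, is
\emph{exceptional} if it contains a value that is not old and differs from
$w^*\rs\pa(v)$. For each exceptional $\alpha$, create a value
$\langle v,\alpha\rangle$, called \emph{derived}. Put
\begin{align*}
\Omega'_v&=\Omega_v\cup\{w^*(v)\}\cup
   \{\langle v,\alpha\rangle\mid \alpha\text{ exceptional}\},\\
R'_v&=R_v\cup\{w^*\rs\fa(v)\}\cup
   \{(\alpha,\langle v,\alpha\rangle)\mid \alpha\text{ exceptional}\}.
\end{align*}
Each $R'_v$ is total, and its members with only old values are those of $R_v$.
So $M'$ is a finite structured model, and $W$ consists of those of its worlds
that have only old values. We write $W'$ for the set of worlds of $M'$, and
call the members of $W'\setminus W$ \emph{new}. For $u\in W'$, define
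\begin{align*}
A(u)&=\{v\mid u(v)\text{ is not derived}\},\\
Y(u)&=\{v\mid u(v)\text{ is fresh}\},\\
D(u)&=\{v\mid u(v)\text{ is old and }u(v)\neq w^*(v)\}.
\end{align*}
Thus $u$ agrees with $w^*$ exactly on $A(u)\setminus D(u)$, and
$A(u)\setminus X\subseteq Y(u)\cup D(u)$.

\begin{proposition}
The following hold for all $u\in W'$.
\begin{itemize}
\item[(F1)] The value $u(v)$ is derived iff $u\rs\pa(v)$ is exceptional, and
then each of these determines the other. The set $A(u)$ is ancestral.
\item[(F2)] The world $u$ agrees with $w^*$ on each family in $A(u)$ that meets
$Y(u)$. Hence the members of $Y(u)$ are apart in $A(u)$ from those of $D(u)$.
\item[(F3)] If $A$ is ancestral and $A\not\subseteq A(u)$, then the first
variable of $A\setminus A(u)$ has a parent in $Y(u)$ and a parent in $D(u)$.
\item[(F4)] Some $u^\circ\in W$ agrees with $u$ wherever $u$ has an old value.
\end{itemize}
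\end{proposition}

\begin{proof}
(F1) follows from the definition of $R'_v$, noting that a parent assignment
containing a derived value is exceptional. For (F2), the only member of $R'_v$
that can have a fresh value and no derived value is $w^*\rs\fa(v)$. In (F3),
the parent assignment is exceptional and has no derived value. It therefore has
a fresh value, and it differs from $w^*$ at an old value. For (F4), take
$u\rs A(u)$ and replace its fresh values by the values of $w$. By (F2), the
result agrees with $w$ on the families in $A(u)$ that meet $Y(u)$. On the other
families in $A(u)$, the values of $u$ were already old. Now apply (L) in $M$.
\end{proof}

By (F3), every new world $u$ has $Y(u)\neq\emptyset$, and has
$D(u)\neq\emptyset$ unless $u=w^*$.

\subsection{Join Trees}

A \emph{join tree} \cite{BFMY} for a finite set of assignments with a common
domain is a tree on this set in which, for each variable and value, the
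assignments giving that value to that variable form a connected subtree. The
set is \emph{acyclic} if it is empty or has a join tree. Acyclicity is
preserved by the following operations.
\begin{itemize}
\item Selecting the members with given values at given variables. These form a
subtree.
\item Restricting all members to a subset of the variables. Members with the
same restriction form a subtree, which we contract.
\item Adding an assignment $u$, if some one member agrees with $u$ wherever any
member does. We attach $u$ to that member as a leaf.
\end{itemize}

\begin{definition}
A fibre $W[A,z]$ is \emph{guarded} if $z$ has domain $A\setminus S$, where some
$y\in A\setminus S$ is apart in $A$ from all members of $S\subseteq A$. A finite
structured model is \emph{sparse} if all its guarded fibres are acyclic.
\end{definition}

Sparseness is the invariant of our construction. For the rest of this
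subsection, suppose that $M$ is sparse.

\begin{proposition}\label{prop:old}
If $W'[A,z]$ is guarded and $z$ has only old values, then $W'[A,z]$ is acyclic.
\end{proposition}

\begin{proof}
Let $S$ and $y$ be as in the definition. The members with only old values form
$W[A,z]$, which is acyclic. Suppose that $u\in W'$ extends $z$ and that
$u\rs A$ has a value that is not old. By (F3) there is $y'\in Y(u)\cap A$, and
necessarily $y'\in S$. If $d\in D(u)\cap S$, then by (F2) the variables
$y,y',d$ are pairwise apart in $A\cap A(u)$, which is impossible.

So for $v\in S$, the value $u(v)$ is $\langle v,u\rs\pa(v)\rangle$ if the parent
assignment is exceptional, and is $w^*(v)$ otherwise. By induction along the
order, $z$ determines $u\rs A$. The fibre therefore gains at most one member,
which can be attached as a leaf to $u^\circ\rs A\in W[A,z]$.
\end{proof}

The next result is the central step of the proof.

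\begin{proposition}\label{prop:order}
The new worlds can be linearly ordered, beginning with $w^*$, so that each new
world $u\neq w^*$ has an earlier new world $\pi(u)$ with the following property.
If $u'$ is a new world earlier than $u$ that shares with $u$ a value that is
not old, then $\pi(u)$ agrees with $u$ wherever $u'$ does. In particular, this
applies to $u'=w^*$.
\end{proposition}

\begin{proof}
Let $u\neq w^*$ be new, and write $A,Y,D$ for $A(u),Y(u),D(u)$. Let $S$ be the
set of variables that are apart in $A$ from all members of $Y$. By (F2) we have
$D\subseteq S$, so $Y\subseteq A\setminus S\subseteq X\cup Y$. Consider the
fibre
$$B=W'[A,\,w^*\rs(A\setminus S)] .$$
It depends only on the pair $(A,Y)$, and contains the distinct assignments
$w^*\rs A$ and $u\rs A$.

\medskip\noindent\emph{Step 1: $B$ is acyclic.}
On $A\setminus S$, the worlds $w^*$ and $w$ differ exactly on $Y$, and every
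family in $A$ that meets $Y$ lies in $A\setminus S$. So by (L), replacing the
values on $Y$ by those of $w$ is a bijection from $B$ to
$W'[A,w\rs(A\setminus S)]$. This fibre is guarded by any member of $Y$, and is
acyclic by Proposition~\ref{prop:old}. The variables in $Y$ are constant on
each of the two fibres, so $B$ is acyclic too.

\medskip\noindent\emph{Step 2: if $u'\in W'$ and $u'\rs A$ is a member of $B$
other than $w^*\rs A$, then $Y(u')\cap A=Y$ and $A\subseteq A(u')$.}
We have $Y\subseteq Y(u')$ and $D(u')\cap A\subseteq S$. By (F3) there is
$d\in D(u')\cap A$. Any $y'\in(Y(u')\cap A)\setminus Y$ would lie in $S$, and
with $d$ and a member of $Y$ it would form an independent triple in
$A\cap A(u')$. So $Y(u')\cap A=Y$. No variable of $A$ has parents in both $Y$
and $S$, so (F3) gives $A\subseteq A(u')$.

\medskip\noindent\emph{Step 3: the order.}
For each pair $(A,Y)$ that occurs, fix a join tree of $B$ with root $w^*\rs A$.
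After $w^*$, list the new worlds $u$ by decreasing size of $A(u)$. Break ties
by increasing depth of $u\rs A(u)$ in its tree, and then arbitrarily.

Let $\pi(u)$ be a world extending the parent of $u\rs A$ in its tree, taking
$\pi(u)=w^*$ if this parent is the root. If it is not the root, then by Step~2
the world $\pi(u)$ is new, and either $A(\pi(u))\supsetneq A$, or $\pi(u)$ has
the same tree as $u$ and smaller depth. In all cases $\pi(u)$ is earlier than
$u$. The parent lies on the path from $u\rs A$ to the root, so $\pi(u)$ agrees
with $u$ wherever $w^*$ does.

Now let $u'$ be as in the statement, and write $A',Y',D'$ for its three sets.
Let $I$ be the set on which $u$ and $u'$ agree. By (F1), $I$ contains the
parents of each of its members outside $A$. This has two consequences. Tracing
a shared derived value back through parents shows that there is
$y\in Y\cap Y'$. Also, it is enough to prove that $\pi(u)$ agrees with $u$ on
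$I\cap A$, as (F1) then gives agreement on the rest of $I$ by induction.

If $I\cap D=\emptyset$, then $u$ agrees with $w^*$ on $I\cap A$ and we are
done. So suppose $d\in I\cap D$. Then $d\in D'$ as well. Put $C=A\cap A'$.

\medskip\noindent\emph{Step 4: $A\subseteq A'$ and $Y=Y'\cap A$.}
If $y'\in(Y\cap C)\setminus Y'$, then $y'\notin X$, so $y'\in D'$. By (F2) for
$u$ and $u'$, the variables $y,y',d$ would be pairwise apart in $C$. By this
and the symmetric argument, $Y\cap C=Y'\cap C$.

Suppose that $A\not\subseteq A'$. Since $|A'|\geq|A|$, also
$A'\not\subseteq A$. Let $c$ be the first variable of $A'\setminus A$, and $c'$
the first of $A\setminus A'$. Both have all their parents in $C$. By (F3) for
$u$, the variable $c$ has a parent in $Y\cap C\subseteq Y'$. So by (F2) for
$u'$, the variable $d$ is not a parent of $c$. Symmetrically, $d$ is not a
parent of $c'$. Then $c,c',d$ are pairwise apart in the ancestral set
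$C+c+c'$, a contradiction.

\medskip\noindent\emph{Step 5: conclusion.}
Each variable of $A\setminus S$ lies in a family in $A$ that meets
$Y\subseteq Y'$. So $u'\rs A\in B$, by (F2). We claim that $u\rs A$ is not on
the path from the root to $u'\rs A$, endpoints included.

If $A'=A$, then $u$ and $u'$ have the same tree. Their restrictions to $A$ are
distinct by (F1), and $u'\rs A$ is no deeper than $u\rs A$, which gives the
claim. If $A'\supsetneq A$, then by (F3) the first variable of $A'\setminus A$
has a parent in $Y\subseteq Y'$ and a parent $d'\in D$. By (F2) for $u'$, we
have $u'(d')=w^*(d')\neq u(d')$, and the claim follows from the join tree
property.

Hence the path from $u\rs A$ to $u'\rs A$ passes through the parent of
$u\rs A$. So $\pi(u)$ agrees with $u$ on $I\cap A$, as required.
\end{proof}

\begin{proposition}\label{prop:sparse}
The model $M'$ is sparse.
\end{proposition}

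\begin{proof}
By Proposition~\ref{prop:old}, we need only consider $W'[A,z]$ where $z$ has a
value that is not old. Tracing this value back by (F1), we find a variable $y$
at which all worlds extending $z$ have the fresh value. List the worlds $u$
with $y\in Y(u)$ in the order of Proposition~\ref{prop:order}. For each
$u\neq w^*$ in the list, $\pi(u)$ is also in the list, and $u$ can be attached
to it as a leaf. So this set is acyclic. The fibre is obtained from it by
selection and restriction.
\end{proof}

\subsection{Representing Frames}

\begin{proposition}\label{prop:extend}
Suppose $M$ is sparse, $f$ is a homomorphism from $W$ to a $G$-frame $F$, and
$f(w)\sim_Xt$. Then $f$ extends to a homomorphism on $W'$ with $f(w^*)=t$.
\end{proposition}

\begin{proof}
We define $f$ on the new worlds in the order of Proposition~\ref{prop:order},
maintaining the homomorphism property. If $w^*$ agrees with a world of $W$ on a
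set $I$, then $I\subseteq X$, and $w$ also agrees with that world on $I$. So we
may put $f(w^*)=t$.

For a later world $u$, let $X_1=A(u)\setminus Y(u)$ be the set on which $u$ has
old values, and let $X_2$ be the set on which $u$ agrees with $\pi(u)$. The set
$X_2$ includes every variable at which $u$ agrees with $w^*$. So by (F2), each
family in $A(u)$ lies in $X_1$ or in $X_2$. By (F1), $\fa(v)\subseteq X_2$ for
$v\in X_2\setminus A(u)$. Hence $(X_1,X_2)$ is a split.

The worlds $u^\circ$ and $\pi(u)$ agree on $X_1\cap X_2$, and $f$ is already
defined on both. By the split condition in $F$, we can choose $f(u)$ with
$$f(u^\circ)\sim_{X_1}f(u)\sim_{X_2}f(\pi(u)) .$$
Let $u'$ be any world treated before $u$, old or new, and let $I$ be the set on
which it agrees with $u$. If all the shared values are old, then
$I\subseteq X_1$, and $f(u')\sim_If(u^\circ)\sim_If(u)$. Otherwise
$I\subseteq X_2$ by Proposition~\ref{prop:order}, and
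$f(u')\sim_If(\pi(u))\sim_If(u)$.
\end{proof}

\begin{proposition}\label{prop:rep}
Suppose $G$ has no independent triple. For each point $t_0$ of a countable
$G$-frame $F$, there is a bounded morphism from the worlds of a structured
model on $G$ to $F$ whose image contains $t_0$.
\end{proposition}

\begin{proof}
Begin with the model in which every variable has one value, and map its world
to $t_0$. This model is sparse. A \emph{request} is a triple $(w,X,t)$ with
$X\neq V$ and $f(w)\sim_Xt$. By Propositions~\ref{prop:sparse}
and~\ref{prop:extend}, we can supply a witness for any one request, retaining a
sparse model and a homomorphism. Each stage has countably many requests, so we
can arrange a sequence of extensions in which every request is eventually met.

The union of the sequence is a structured model, since each parent assignment
belongs to some stage. Each of its worlds also belongs to some stage. So the
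union of the maps is a homomorphism that satisfies (back) for $X\neq V$. For
$X=V$, (back) holds because $\sim_V$ is the identity.
\end{proof}

\subsection{The Characterization}
\label{sec:char}

We now drop the assumption on $G$. The logic $\Sf^3$ has operators
$\Box_1,\Box_2,\Box_3$. It consists of the formulas valid on all nonempty
products $U_1\times U_2\times U_3$, where $\Box_i$ quantifies over coordinate
$i$. It is not finitely axiomatizable \cite{Johnson} and is undecidable
\cite{Maddux}; see \cite[Chapter 8]{GKWZ} for these results in modal form.

\begin{theorem}\label{thm:main}
For every finite dag $G$, the following are equivalent.
\begin{enumerate}
\item $G$ has no independent triple.
\item $\Log(G)=\CI(G)$.
\item $\Log(G)$ is finitely axiomatizable.
\end{enumerate}
If these conditions fail, then $\Log(G)$ is undecidable.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:basic} and~\ref{prop:rep} show that (1) implies (2), and
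(2) clearly implies (3). Suppose that $a_1,a_2,a_3$ are pairwise apart in $A$.

For a formula $\phi$ in the language of $\Sf^3$, obtain $\phi^\dagger$ by
replacing $p$ by $K_Ap$ and $\Box_i$ by $K_{A-a_i}$. No family in $A$ contains
two of the $a_i$. So by (L), each fibre $W[A,z]$ with $z$ defined on
$A\setminus\{a_1,a_2,a_3\}$ is a product of three sets. Hence $\phi\in\Sf^3$
implies $\phi^\dagger\in\Log(G)$.

For a formula $\psi$ of our language, obtain $\psi^\flat$ by replacing $K_X$ by
the possibly empty string of those $\Box_i$ with $a_i\notin X$. Every product
of three nonempty sets is the set of worlds of a structured model on $G$: give
the other variables one value each, and let all relations be full. Hence
$\psi\in\Log(G)$ implies $\psi^\flat\in\Sf^3$.

Since $(\phi^\dagger)^\flat=\phi$, we have $\phi\in\Sf^3$ iff
$\phi^\dagger\in\Log(G)$, so $\Log(G)$ is undecidable. Moreover, a string of
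boxes is a normal operator, and $\flat$ commutes with substitution. So if
$\phi^\dagger$ is derivable from a set $\Gamma$, then $\phi$ is derivable from
$\Gamma^\flat$. If $\Gamma$ axiomatizes $\Log(G)$, it follows that
$\Gamma^\flat$ axiomatizes $\Sf^3$, and $\Gamma$ must be infinite.
\end{proof}

To see what this means for variable elimination, suppose that propositions
occur in $\phi$ only in the form $K_{\{v\}}p$ with $v\in X$. Let $\phi^X$ result
from replacing each $K_O$ by $K_{O\cap X}$. Evaluating $\phi$ after
marginalizing a model to $X$ amounts to evaluating $\phi^X$ in the original
model. So on a graph with no independent triple, this marginalization preserves
$\phi$ at all worlds of all structured models iff $\CI(G)$ proves
$\phi\dimp\phi^X$.

\section{Decidability}
\label{sec:dec}

\subsection{Finite Frames}

Say that $G$ is \emph{centred} if, for each ancestral set $A$, the pairs that
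are apart in $A$ (if any) have a common member, called a \emph{centre} of $A$.
A centred graph has no independent triple. We show that its frames have finite
filtrations.

Let $G$ be centred. Call a proper split \emph{maximal} if its sides cannot be
enlarged to give another split with the same intersection. Consider a maximal
split with intersection $Z$ and union $A$, and choose a centre $v$ of $A$. Up
to order, the split is $(Z+v,A-v)$, and we denote it by $(Z,v,A)$. Maximality
has the following consequence.
\begin{itemize}
\item[(M)] If $c\notin A$ and $\pa(c)\subseteq A$, then the parents of $c$
include $v$ and a member of $A\setminus(Z+v)$.
\end{itemize}
For otherwise $c$ could be added to a side that contains all its parents.

\begin{proposition}\label{prop:descent}
Let $(Z,v,A)$ and $(Z',v',A')$ be maximal splits of a centred graph. If
$v\in Z'\subseteq Z+v$, then $A'\subsetneq A$.
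\end{proposition}

\begin{proof}
Since $v\in Z'$, it is not a centre of $A'$. So $v'\neq v$ and $A'\neq A$.
Suppose that $A'\not\subseteq A$, and let $c$ be the first variable of
$A'\setminus A$. By (M), it has a parent $y\in A\setminus(Z+v)$. The variables
$c,y$ lie in $A'\setminus Z'$ and are not apart, so neither is $v'$, and both
are apart from $v'$ in $A'$. Also $\pa(v')\subseteq Z'\subseteq Z+v$, so
$v'\in A$ by (M).

If $A\subseteq A'$, then $\{y,v'\}$ is apart in $A$ and omits the centre $v$.
So $A\setminus A'$ has a first variable $c'$. By (M), it has a parent
$y'\in A'\setminus(Z'+v')$. The pairs $\{v,y\}$ and $\{v',y'\}$ are apart in
$C=A\cap A'$, so they meet, which forces $y'=y$. As $v$ and $y$ are apart in
$A$, it follows that $v$ is not a parent of $c'$. Then $\{v,c'\}$ and
$\{v',c\}$ are disjoint pairs that are apart in $C+c+c'$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:filt}
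If $G$ is centred and $\phi$ is satisfiable in a $G$-frame, then $\phi$ is
satisfiable in a finite $G$-frame, of size bounded by a computable function of
$G$ and $\phi$. Hence $\Log(G)$ is decidable.
\end{proposition}

\begin{proof}
Fix a $G$-frame $F$ and an interpretation satisfying $\phi$ at some point. We
define finitely many functions on $F$, called \emph{colours}. Each has a finite
range and a \emph{support} $X$, and is constant on the classes of $\sim_X$.

The truth value of each proposition of $\phi$ is a colour with support $V$.
That of each subformula $K_X\psi$ is a colour with support $X$. Next, take the
maximal splits $\sigma=(Z,v,A)$ in order of increasing $|A|$. Let
$\tau_\sigma(t)$ list the values at $t$ of all colours whose support contains
$v$ and lies in $Z+v$. Add the colour
$$\gamma_\sigma(t)=\{\tau_\sigma(t')\mid t'\sim_Zt\},$$
with support $Z$. By Proposition~\ref{prop:descent}, any colour
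$\gamma_{\sigma'}$ occurring in $\tau_\sigma$ has already been defined. So the
definition is not circular, and the ranges have computable bounds.

Let $t\approx_Xt'$ if $t$ and $t'$ agree on all colours with support contained
in $X$. Then ${\sim_X}\subseteq{\approx_X}$. Take the quotient of $F$ by
$\approx_V$, with the relations $\approx_X$. The subformulas of $\phi$ keep
their truth values, by the usual filtration argument, since $\approx_X$
contains $\sim_X$ and respects each subformula $K_X\psi$.

It is enough to check the split condition for a maximal split
$\sigma=(Z,v,A)$. Suppose $t\approx_Zt'$. Since
$\gamma_\sigma(t)=\gamma_\sigma(t')$, there is $t_1\sim_Zt'$ with
$\tau_\sigma(t_1)=\tau_\sigma(t)$. As also $t_1\approx_Zt$, we have
$t_1\approx_{Z+v}t$. In $F$ there is $t''$ with
$t_1\sim_{Z+v}t''\sim_{A-v}t'$, and then $t\approx_{Z+v}t''\approx_{A-v}t'$.

With Propositions~\ref{prop:basic} and~\ref{prop:rep}, this reduces
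satisfiability in structured models to a search through $G$-frames of bounded
size.
\end{proof}

\subsection{Two Processes}
\label{sec:two}

For the lower bounds, we define a ``next'' operator from two variables. Fix an
ancestral set $A$, and write $[S]$ for $K_{A\setminus S}$. Suppose that all
members of $J\subseteq A$ are apart in $A$ from both $a$ and $b$. By (L), each
fibre over an assignment to $A\setminus(J+a+b)$ is a product $T\times U$, where
$T$ is a set of assignments to $\{a,b\}$ and $U$ a set of assignments to $J$.
On this fibre, the truth of $e=[J]p$ depends only on the first coordinate.
Define
$$H\phi\;=\;(e\rimp[b](\neg e\rimp\phi))\land(\neg e\rimp[a](e\rimp\phi)) .$$
For $x,x'\in T$, write $x\mathrel\rho x'$ if $e$ has different values at $x$
and $x'$, and they agree on $a$ when $e$ holds at $x$, and on $b$ when it does
not. If the truth of $\phi$ depends only on the values in $A$, then $H\phi$
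holds at $(x,y)$ iff $\phi$ holds at $(x',y)$ whenever $x\mathrel\rho x'$.

Let $P$ consist of the pairs $x_k=(\lfloor k/2\rfloor,\lceil k/2\rceil)$ for
$k\in\nat$. If $T=P$, and $e$ holds at $x_k$ just when $k$ is even, then $\rho$
relates $x_k$ to $x_{k+1}$ only.

\begin{theorem}\label{thm:two}
Let $G$ be a two-process graph. Then $\Log(G)=\CI(G)$. This logic is decidable
iff, in every ancestral set, some process has at most one private variable.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main} and Section~\ref{sec:ex}.
If the condition on private variables holds, then $G$ is centred, and
Proposition~\ref{prop:filt} applies.

Otherwise, some ancestral set $A$ has variables $a,b$ private to one process
and $c,d$ private to the other. We may name them so that $a\to b$ and $c\to d$.
Define $H$ from $a,b$ with $J=\{c,d\}$. Define $H'$ in the same way from $c,d$
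with $J=\{a,b\}$, using a different proposition, and call its relation $\rho'$.

It is undecidable whether a finite set of Wang tiles can tile $\nat\times\nat$
\cite{Berger}. Given such a set, put $r_i=K_Aq_i$ for each tile $i$, with
distinct new propositions $q_i$. Let $\chi$ say that exactly one $r_i$ holds.
Let $h_i$ and $h'_i$ be the disjunctions of the $r_j$ for the tiles $j$ that
fit to the right of $i$ and above $i$, respectively. Consider
$$[a,b,c,d]\Big(\chi\land\neg H\bot\land\neg H'\bot\land
   \bigwedge_i\big(r_i\rimp Hh_i\land H'h'_i\big)\Big).$$
If this holds at a world, then in its fibre $T\times U$ both $\rho$ and $\rho'$
have infinite paths, and the product of two such paths carries a tiling.

Conversely, give $a,b,c,d$ the values $\nat$, and all other variables one value.
Let $R_b$ and $R_d$ require that $(a,b)\in P$ and $(c,d)\in P$, respectively,
and let the other relations be full. These relations are total, and the worlds
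form $P\times P$. Any tiling gives an interpretation on this model that
satisfies the formula.
\end{proof}

\section{Finite Models}
\label{sec:fin}

The models built in Section~\ref{sec:comp} are infinite, whereas a model
checker works with finite ones. We now determine when $\CI(G)$ is complete for
finite models.

\subsection{Refining a Finite Frame}

Suppose that $G$ has no fork, and that $a,b$ are apart in $A$. Call $s\in A$ a
\emph{sink} of $A$ if it has no child in $A$. A sink other than $a$ and $b$ is
not a child of both, so it is apart from one of them, giving a fork. Hence
$\{a,b\}$ contains every sink of $A$, and it is the only pair apart in $A$. In
particular, $G$ is centred, and the only proper split with union $A$ is
$(A-a,A-b)$, up to order.

Call a set $S$ \emph{exact} in a $G$-frame if $t\sim_St'$ whenever
$t\sim_vt'$ for all $v\in S$. We will make all sets exact by adding tags to the
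variables. Given a finite $G$-frame $F$ and a finite set of tags for each
variable, consider a set $F'$ of pairs $(t,\alpha)$, where $t\in F$ and
$\alpha$ assigns a tag to each variable. Put
$$(t,\alpha)\sim_X(t',\alpha') \quad\text{iff}\quad
  t\sim_Xt' \text{ and } \alpha\rs X=\alpha'\rs X .$$
Call $F'$ a \emph{refinement} if it is a $G$-frame and its projection is a
bounded morphism onto $F$. A set that is exact in $F$ remains exact in $F'$.
Variables for which we specify no tag have a single dummy tag.

We define $F'$ by constraints. A constraint is \emph{attached to $v$} if it
depends only on $[t]_{\fa(v)}$ and the tags of $\fa(v)$, and can always be met
by a suitable choice of the tag of $v$. Suppose all constraints are attached to
distinct variables. Then the projection is onto, since we can choose the tags
in order. The split condition also holds: choose $t''$ in $F$, combine the
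given tags on the two sides, and choose the remaining tags in order. In this
case only (back) needs to be checked.

\begin{proposition}\label{prop:finrep}
If $G$ has no fork, then every formula satisfiable in a finite $G$-frame is
satisfiable in a finite structured model on $G$.
\end{proposition}

\begin{proof}
By restricting the frame to a $\sim_\emptyset$-class, we may assume that
$\emptyset$ is exact. Let $S$ be nonempty, put $A=\An(S)$, and let $b$ be the
last variable of $S$, which is a sink of $A$. Either $S\subseteq\fa(b)$, or $S$
contains a variable $a$ that is apart from $b$ in $A$, and then $\fa(b)=A-a$.
We first make the sets of the former kind exact. We then treat the others by
increasing $|A|$ and, for equal $|A|$, by decreasing $|S|$.

In each step, $F$ is the current frame, $N=|F|$, and $c:F\to\ZN$ is a map such
that $c(t)=c(t')$ iff $t\sim_St'$.

\medskip\noindent\emph{Case 1: $S\subseteq\fa(b)$.}
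Give each $v\in S$ a tag $\alpha_v\in\ZN$, with the constraint
$\sum_{v\in S}\alpha_v=c(t)$. This is attached to $b$, and makes $S$ exact. For
(back), suppose $t\sim_Xt'$. If $S\subseteq X$, the same tags serve for $t'$.
Otherwise we adjust a tag in $S\setminus X$.

\medskip\noindent\emph{Case 2: $S=A$, with $a,b$ apart in $A$.}
The sets $A-a=\fa(b)$ and $A-b$ are already exact, the latter being a smaller
ancestral set. A \emph{cell} is a class of ${\sim_{A-a}}\cap{\sim_{A-b}}$. For
each cell $C$, choose a surjection $h_C$ from $\ZN$ to the set of
$\sim_A$-classes in $C$. Give each $v\in A$ a tag $\alpha_v\in\ZN$, with the
constraint
$$[t]_A=h_C\Big(\sum_{v\in A}\alpha_v\Big),
  \quad\text{where $C$ is the cell of $t$.}$$
The classes $[t]_v$ for $v\in A$ determine the cell, so $A$ becomes exact. The
projection is onto, and (back) holds as in Case~1.

For the split condition, consider a proper split with union $A'$. Choose $t''$
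in $F$, and combine the given tags on $A'$. If $A\not\subseteq A'$, meet the
constraint using a tag in $A\setminus A'$. If $A\subsetneq A'$, then the last
variable $b'$ of $A'\setminus A$ is a sink of $A'$. So $A$ lies within the side
$A'-b'$, and the constraint already holds. If $A'=A$, then any point in the
cell of $t''$ serves equally well, and we choose one in the class selected by
the tags.

\medskip\noindent\emph{Case 3: $a,b\in S\subsetneq A$, with $a,b$ apart in $A$.}
Choose $z\in A\setminus S$. The set $S+z$ is already exact. Let $\Theta$ be the
set of $\sim_a$-classes. For $t\in F$, define $g_t\in\ZN^\Theta$ by
$g_t(\theta)=c(t')$ if there is $t'\in\theta$ with $t'\sim_{S-a+z}t$, and
$g_t(\theta)=0$ otherwise. This is well defined because $S+z$ is exact. The
vector $g_t$ depends only on $[t]_{S-a+z}$, and $g_t([t]_a)=c(t)$.

Give $a$ a tag $x\in\ZN$, give $z$ a tag $\xi\in\ZN^\Theta$, and give each
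$v\in S-a$ a tag $\alpha_v\in\ZN^\Theta$. If $a$ and $z$ are joined by an edge,
put $\mu=0$. Otherwise, since they are not apart in $A$, they have a common
child $m\in A$, and $m\neq b$. In this case give $m$ a tag $\mu\in\ZN^\Theta$,
in addition to any tag it already has. The constraints are
$$\text{(i)}\quad x=(\xi+\mu)([t]_a),\qquad\qquad
  \text{(ii)}\quad \xi+\mu+\sum_{v\in S-a}\alpha_v=g_t .$$
Constraint (i) is attached to $m$, or to the later of $a,z$ if they are joined
by an edge. Constraint (ii) is attached to $b$, since $\fa(b)=A-a$. Together
they give
\begin{equation}\label{eq:code}
x+\sum_{v\in S-a}\alpha_v([t]_a)=c(t),
\end{equation}
so $S$ becomes exact.

For (back), suppose $t\sim_Xt'$. If some variable of $S-a+z$ is outside $X$,
adjust its vector $\alpha_v$ or $\xi$ so that (ii) holds for $t'$. Otherwise
$g_{t'}=g_t$, and no adjustment is needed. Then recompute $x$ from (i). We must
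check that $x$ is unchanged if $a\in X$. This is clear if $\xi$ was not
adjusted. We need adjust $\xi$ only when $S-a\subseteq X$. In that case
$S\subseteq X$, so $c(t')=c(t)$, and $x$ is unchanged by (\ref{eq:code}).

\medskip
After these refinements, the formula is satisfiable in a finite $G$-frame in
which all sets are exact. The map $t\mapsto([t]_v)_{v\in V}$ identifies this
frame with a set $W$ of assignments, and $\sim_X$ with agreement on $X$. Let
$R_v$ be the projection of $W$ to $\fa(v)$, made total by adding an arbitrary
extension of each parent assignment that does not occur in $W$.

Every member of $W$ is a world of the resulting model. Conversely, let $u$ be a
world, and suppose inductively that $u\rs B$ occurs in $W$, where $B$ is the
set of variables before $v$. Then $u\rs\pa(v)$ occurs in $W$, and hence so does
$u\rs\fa(v)$. Since $(B,\fa(v))$ is a split, $u\rs(B+v)$ occurs in $W$. Thus
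$u\in W$.
\end{proof}

\subsection{The Characterization for Finite Models}

\begin{theorem}\label{thm:fin}
For every finite dag $G$, we have $\Logfin(G)=\CI(G)$ iff $G$ has no fork.
\end{theorem}

\begin{proof}
If $G$ has no fork, apply Propositions~\ref{prop:basic}, \ref{prop:filt}
and~\ref{prop:finrep}. If $G$ has an independent triple, then
$\CI(G)\subsetneq\Log(G)\subseteq\Logfin(G)$ by Theorem~\ref{thm:main}.

In the remaining case, some variable $s$ is apart in $A$ from two variables
$a,b$, and $a,b\in\fa(m)$ for some $m\in A-s$. Define $H$ as in
Section~\ref{sec:two} with $J=\{s\}$, put $r=K_Aq$, and consider
$$\phi=[a,b,s]\big(\neg H\bot\land(r\rimp Hr)\land
   \neg[s]\neg(\neg r\land Hr)\big).$$
Suppose $\phi$ holds on a nonempty fibre $T\times U$, and let $U_x$ be the set
of $y\in U$ such that $r$ holds at $(x,y)$. The relation $\rho$ has an infinite
path, and $x\mathrel\rho x'$ implies $U_x\subsetneq U_{x'}$. So $U$ is
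infinite, and $\neg\phi\in\Logfin(G)$.

On the other hand, $P\times\nat$ occurs as such a fibre. Give $a,b,s$ the
values $\nat$. If $m\in\{a,b\}$, we may assume $m=b$, and let $R_b$ require
$(a,b)\in P$. Otherwise let $m$ be a boolean variable that records whether
$(a,b)\in P$, and take the fibre where it is true. In both cases, the other
variables have one value and the other relations are full. Let $e$ hold at
$(x_k,n)$ iff $k$ is even, and let $r$ hold there iff $n<k$. Then $\phi$ is
satisfied, so $\neg\phi\notin\CI(G)$ by soundness.
\end{proof}

\section{Related Work and Conclusion}
\label{sec:concl}

Structured models, and the use of d-separation to simplify knowledge operators,
are taken from van der Meyden \cite{vdM}. That paper proves the soundness of
its simplifications and does not consider axiomatization.

Some instances of Theorem~\ref{thm:main} are known in other forms. When every
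two variables are joined by an edge, the worlds are an arbitrary set of
assignments. The logic is then essentially that of distributed knowledge
\cite{FHV}, or the logic of functional dependence of Baltag and van Benthem
\cite{BvB} without its dependence atoms. Two isolated variables give $\Sf^2$
\cite{Segerberg}, and three give $\Sf^3$, whose properties supply the negative
part of the theorem. The closest general result is that of Gabbay and Shehtman
\cite{GS}, who show that commutation and confluence axioms suffice for a
product of two Horn axiomatizable logics. This corresponds to a graph with two
components, each of them complete. Our representation also covers
independencies that are conditional, that overlap, and that disappear when a
common child is observed, as happens when two processes communicate.

Lomuscio, van der Meyden and Ryan \cite{LMR} axiomatize knowledge in broadcast
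systems with independent initial states. Their language has one operator for
each agent, so it does not contain the overlapping observers on which our
negative results depend. Adding independence atoms to the logic of functional
dependence makes it undecidable \cite{BvB,GP}. Here the independencies are
instead fixed by a graph, and the results show how the logic depends on that
graph.

Several of our tools are borrowed. Step-by-step representation is standard in
algebraic logic \cite{HH}, the derived values are those of the chase \cite{BV},
and join trees come from database theory \cite{BFMY}. The colours in
Proposition~\ref{prop:filt} iterate the filtration used for products with $\Sf$
\cite{GS,GKWZ}. The tiling formula and the formula with no finite model adapt
familiar arguments for products with a universal modality \cite{Marx,GKWZ}.
Tags that sum to a code are a folklore device for making an intersection of
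equivalence relations exact.

Our results concern schematic laws in the language with all observers. They do
not classify the fragments obtained by fixing the agents' observation sets, or
the larger logics obtained by requiring all variables to be boolean. We have
also not determined decidability for every dag. Graphs that have no independent
triple, but are neither centred nor two-process graphs, remain to be
classified.

\end{document}
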